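# Heavy-Tailed SOAR: Ensembles of Least-Squares Critics Explore with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep imitation and reinforcement learning methods often explore by training several critics and treating their disagreement as uncertainty. Existing guarantees for this technique rely on tabular or linear structure, or assume that the disagreement is large enough.

We prove that the technique works for every Bellman-closed critic class of bounded eluder dimension, convex or not. Each critic is an ordinary least-squares fit to the replay buffer. Its targets carry independent noise with tail $t^{-2}$, drawn once and never resampled. The resulting imitation algorithm needs $\widetilde{\mathcal O}(\epsilon^{-2})$ interactions and demonstrations, and its number of critics grows only polylogarithmically with $1/\epsilon$. In linear MDPs it runs in polynomial time.

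The choice of noise matters. With Gaussian noise of any variance, or with no noise, the same algorithm can require exponentially many episodes or critics.

## 1 Introduction

Provable exploration in imitation learning (IL) usually rests on a bonus computed from visit counts or feature covariances [20, 23, 17], or on a non-convex search over value functions [26]. Deep methods often do something simpler. They train several critics by regression and favor the actions on which the critics disagree [18, 5]. Viel, Viano and Cevher [24] analyzed an ensemble of this kind, SOAR, for tabular IL, and left the case of linear MDPs open.

An ensemble is attractive because it can be defined for any function class. Its known analyses are much less general. They use the explicit form of tabular or linear estimates [24, 4, 12], or they assume that a perturbed fit is optimistic with constant probability [10]. To our knowledge, no method is known to have both of the following properties.

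- It accesses the critic class only through least-squares fits to the replay buffer, randomized independently of the data.
- It is sample efficient for every Bellman-closed class of bounded eluder dimension, the standard general setting for exploration bonuses [25].

We give such a method. The idea is to perturb the regression targets with *heavy-tailed* noise.

A least-squares fit follows whichever part of the noise it can explain best. Gaussian noise is spread evenly. In a non-convex class, the richest part of the class can therefore win in every critic, and the critics then agree everywhere else. Under heavy tails, a single target sometimes dominates the fit. Moving a critic by $w$ at one point takes noise proportional to $1/w$, which under a $t^{-2}$ tail has probability proportional to $w^2$. Thus a region is probed in proportion to its squared error, whatever the geometry of the class.

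**Upper bound.** Theorem 3.1 gives an $\widetilde{\mathcal O}(\epsilon^{-2})$ guarantee for state-only and state-action IL. It allows approximate regression and misspecification, and it contains reinforcement learning (RL) with a known cost as a special case. Corollary 3.2 answers the linear MDP question of [24] for this modified ensemble.

**Separation.** Theorem 5.1 gives a two-state problem that the algorithm solves with polynomial resources. With Gaussian noise, the usual choice, it needs exponential resources.

## 2 Preliminaries and Notation

We consider an episodic MDP with a countable state space $\mathcal S$, an action set $\mathcal A$ of size $A\ge2$, horizon $H\geq2$, initial distribution $\nu_0$ and unknown kernels $P_1,\dots,P_H$. We write $z=(s,a)$ and $P_hV(z)=\sum_{s'}P_h(s'|z)V(s')$. The symbol $\lesssim$ hides absolute constants, and $x_+=\max\{x,0\}$.

**Value functions.** A cost $c=(c_h)_{h\le H}$ takes values in $[0,1]$. We set $J_c(\pi)=\mathbb E^\pi\sum_hc_h(z_h)$. The optimal value functions for $c$ are $V^\star_{c,h}$ and $Q^\star_{c,h}$.

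**Imitation learning.** The true cost is an unknown member of the family $c_{\theta,h}=\langle\psi_h,\theta\rangle$, $\theta\in\Theta$. The known features $\psi_h$ have norm at most $1$. The set $\Theta\subset\mathbb R^p$ is compact and convex, and its elements have norm at most $\sqrt p$. State-only IL is the case where $\psi_h$ ignores the action.

Let $\Psi(\pi)=\mathbb E^\pi\sum_h\psi_h(z_h)$. The learner receives the average $\widehat\Psi_E$ of $\sum_h\psi_h(z_h)$ over $N_E$ independent trajectories of an arbitrary expert $\pi_E$. It seeks a policy with small
$$\mathrm{Gap}(\pi)=\max_{\theta\in\Theta}\,\langle\theta,\Psi(\pi)-\Psi(\pi_E)\rangle .$$

**Critic class.** Critics belong to a finite class $\mathcal F$ of functions $\mathcal S\times\mathcal A\to[-B,B]$, where $B\ge H$. Only $\ln|\mathcal F|$ enters our bounds. Infinite classes are handled by rounding (Lemma C.3). We use the closure assumption of [25, 10].

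**Assumption 2.1.** For every $h$ and every $V:\mathcal S\to[0,H]$, some $f\in\mathcal F$ satisfies $\|f-P_hV\|_\infty\le\zeta$.

Let $K$ be the number of iterations and let $\mathcal G=\{f-f':f,f'\in\mathcal F\}$. For a sequence $z_1,z_2,\dots$, write $\|g\|_n^2=\sum_{i\le n}g(z_i)^2$.

**Definition 2.2.** The *leverage* of $z_i$ is
$$\omega_i^2=\max_{g\in\mathcal G}\frac{g(z_i)^2}{K^{-1}+\|g\|_i^2}\le 1 .$$
We let $D\ge1$ be an upper bound on $\sum_i\omega_i^2$ over all sequences of length at most $K$.

This is a form of the generalized eluder dimension [1]. Up to logarithms, it is at most the eluder dimension of [19], and at most $d$ for $d$-dimensional linear classes (Lemma C.2).

## 3 The Algorithm

The noise has the symmetric Pareto law
$$\xi=\pm U^{-1/2},\qquad U\sim\mathrm{Unif}(0,1),\tag{1}$$
with an independent fair sign. Thus $\mathbb P(|\xi|\geq t)=t^{-2}$ for $t\ge1$.

> **Algorithm 1: Heavy-Tailed SOAR**
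>
> **Require:** $\widehat\Psi_E$, ensemble size $L$, noise scale $\rho$, step size $\alpha$, any $\theta^1\in\Theta$.
>
> **For** $k=1,\dots,K$:
>
> 1. Let $c^k$ be the rounding of $c_{\theta^k}$ described below. Set $V^k_{H+1}=0$.
> 2. **For** $h=H,\dots,1$:
>    - For $\ell=0,\dots,L$, find $f^k_{h,\ell}\in\mathcal F$ that minimizes, up to additive error $\rho^2$,
>    $$\sum_{i<k}\Big(f(z^i_h)-V^k_{h+1}(s^i_{h+1})-\rho\,\xi^i_{h,\ell}\Big)^2 .$$
>    - Set $\sigma^k_h=\big(\sum_{\ell=1}^L(f^k_{h,\ell}-f^k_{h,0})^2\big)^{1/2}$ and $\underline f^k_h=f^k_{h,0}-6\sigma^k_h$.
>    - Set $Q^k_h=c^k_h+\mathrm{clip}_{[0,H-h]}(\underline f^k_h)$ and $V^k_h=\min_aQ^k_h(\cdot,a)$.
>    - Let $\pi^k_h(\cdot|s)$ be uniform on the minimizers of $Q_h^k(s,\cdot)$.
> 3. Collect an episode $(z^k_1,\dots,z^k_H,s^k_{H+1})$. At each step, take a uniform action with probability $1/H$ and follow $\pi^k$ otherwise.
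> 4. For each $h$, draw independent $\xi^k_{h,1},\dots,\xi^k_{h,L}$ from (1) and store them. Set $\xi^k_{h,0}=0$.
> 5. Run one episode of $\pi^k$, with feature sum $\widehat\Psi^k$. Set $\theta^{k+1}=\Pi_\Theta[\theta^k+\alpha(\widehat\Psi^k-\widehat\Psi_E)]$.
>
> **Return** the mixture $\widehat\pi$ that follows a uniformly chosen $\pi^k$ for a whole episode.

- **The cost update** is projected online gradient ascent. To form $c^k$, round each coordinate of $\theta^k$ toward zero to a multiple of $1/(K\sqrt p)$, and clip the resulting cost to $[0,1]$. Then $\|c^k-c_{\theta^k}\|_\infty\le1/K$, and $c^k$ lies in a fixed set $\mathcal C$ of size at most $(2pK+1)^p$.
- **The critic update** is a version of the mean-minus-deviation rule of [24], centered at an unperturbed critic. The critics differ through their stored noise, whereas those of [24] use disjoint batches.
- **The policy update** is a best response to the optimistic critic, in place of the mirror descent step of [24].

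### 3.1 Guarantees with general function approximation

Let $\lambda=\ln(eBK)$ and $\iota=\lambda+\ln|\mathcal F|$. For a large enough absolute constant $C$, set $\alpha=\sqrt{p/K}/H$ and
$$L=\lceil C\,AH(D\iota\lambda)^3\rceil,\quad \Gamma=\ln\big(100H|\mathcal C||\mathcal F|^{L+3}\big),\quad \rho^2=B^2+8AH(H^2\Gamma+K\zeta^2).\tag{2}$$

**Theorem 3.1 (Main Result).** *Under Assumption 2.1, for every expert dataset, Algorithm 1 satisfies with probability at least $0.92$*
$$\mathrm{Gap}(\widehat\pi)\lesssim H\rho D\sqrt{\frac{L\iota\lambda}{K}}+H\sqrt{\frac pK}+\sqrt p\,\|\widehat\Psi_E-\Psi(\pi_E)\|_2 .$$
*Suppose in particular that $\zeta\le K^{-1/2}$, and that $D$ and $\ln|\mathcal F|$ are $\widetilde{\mathcal O}(d)$. Then $L=\widetilde{\mathcal O}(AHd^6)$, and it suffices to take*
$$K=\widetilde{\mathcal O}\Big(\frac{AH^3d^9\,(A^2H^4d^7+AH^3p+B^2)}{\epsilon^2}\Big),\qquad N_E=\mathcal O\Big(\frac{pH^2\ln(2/\delta)}{\epsilon^2}\Big).$$
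*With these choices, selecting among $\mathcal O(\ln(2/\delta))$ independent runs by validation gives $\mathrm{Gap}\le\epsilon$ with probability at least $1-\delta$.*

In a linear MDP [13], $P_h(s'|z)=\langle\phi(z),\mu_h(s')\rangle$ for known features $\phi(z)\in\mathbb R^d$. We assume $\|\phi\|_2\le1$ and $\|\sum_{s'}\mu_h(s')V(s')\|_2\le\sqrt d\,\|V\|_\infty$.

**Corollary 3.2.** *In a linear MDP, the sample bounds of Theorem 3.1 hold with $B=H\sqrt d$. The running time is polynomial if projection and linear optimization over $\Theta$ are efficient.*

**Remark 3.3.** The exponents are not optimized, and they are much larger than those of bonus-based methods. For general $\zeta$, the bound has an error floor of $\zeta$ times a polynomial factor.

**Remark 3.4.** A discounted objective, as in [24], is covered up to error $\epsilon$ by taking $\psi_h=\gamma^{h-1}\psi$ and $H\ge(1-\gamma)^{-1}\ln\frac1{\epsilon(1-\gamma)}$.

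## 4 Theoretical analysis

Following [20, 24], we bound the regret of the two players separately. We assume $L\le K$ throughout, since otherwise the bound of Theorem 4.1 exceeds $HK$. In particular, $D\le K$.

**Theorem 4.1 (Policy Regret).** *Let each $c^k\in\mathcal C$ be chosen in any way from the past. With probability at least $0.94$,*
$$\mathrm{Regret}_\pi:=\sum_{k=1}^K\Big(J_{c^k}(\pi^k)-\min_\pi J_{c^k}(\pi)\Big)\lesssim H\rho D\sqrt{KL\iota\lambda}.$$

**Theorem 4.2 (Cost Regret).** *With probability at least $0.98$,*
$$\mathrm{Regret}_c:=\max_{\theta\in\Theta}\sum_{k=1}^K\langle\theta-\theta^k,\Psi(\pi^k)-\Psi(\pi_E)\rangle\le24H\sqrt{pK}+2K\sqrt p\,\|\widehat\Psi_E-\Psi(\pi_E)\|_2 .$$

Rounding changes each value by at most $H/K$, so
$$K\,\mathrm{Gap}(\widehat\pi)\le\mathrm{Regret}_\pi+\mathrm{Regret}_c+2H.$$
This gives the first claim of Theorem 3.1. Theorem 4.2 is standard, so we concentrate on Theorem 4.1. Full proofs are in Appendix B.

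### 4.1 Proof sketch of Theorem 4.1

Telescoping along the trajectories of $\pi^k$ gives
$$\mathrm{Regret}_\pi=\underbrace{\sum_k\langle\nu_0,V^k_1-V^\star_{c^k,1}\rangle}_{\text{(Optimism)}}+\underbrace{\sum_{k,h}\mathbb E^{\pi^k}\big[(c^k_h+P_hV^k_{h+1}-Q^k_h)(z_h)\big]}_{\text{(TD)}}.\tag{3}$$
The three lemmas below hold together on an event of probability at least $0.94$.

Pointwise optimism is not available, because all critics may be equally wrong at a point outside the buffer. We prove instead that the ensemble covers the whole confidence set *on the buffer*. Fix $k$ and $h$, put $n=k-1$, and take norms along $z_h^1,\dots,z_h^n$. Call $f^\circ\in\mathcal F$ **plausible** if $\|f^\circ-P_hV^k_{h+1}\|_n\le2\rho$.

**Lemma 4.3 (Covering).** *Every plausible $f^\circ$ satisfies*
$$\|(\underline f^k_h-f^\circ)_+\|_n^2\le1+\frac{\rho^2}{8AH}.$$

The proof has three steps.

1. One very negative target forces a critic down to nearly $f^\circ$, or lower, at that point.
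2. The region where the ensemble disagrees can be described, up to constants, by only $\mathcal O(D)$ critics. A union bound over such regions therefore does not grow with $L$.
3. Every region with substantial squared error receives a very negative target in some critic whose other noise is moderate.

The argument is uniform over regions and fits. This is why the data may depend on the stored noise.

Covering on the buffer is enough for optimism at the initial state.

**Lemma 4.4.** *For $k\ge2$, $\langle\nu_0,V^k_1-V^\star_{c^k,1}\rangle\le\rho/\sqrt{k-1}$.*

If $V^k_{h+1}$ is nearly optimistic on the buffer, then the backup of $\min\{V^k_{h+1},V^\star_{c^k,h+1}\}$ is plausible, and Lemma 4.3 applies to it. Passing from the sampled action to the optimal action costs a factor $AH$. Lemma 4.3 recovers this factor, so the error does not compound over the horizon.

**Lemma 4.5.** $\mathrm{(TD)}\lesssim H\rho D\sqrt{KL\iota\lambda}$.

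Lemma 4.4 gives $\mathrm{(Optimism)}\le H+2\rho\sqrt K$. Together with Lemma 4.5 and (3), this proves Theorem 4.1.

## 5 A hard exploration task

There are two states, $\mathsf g$ and $\mathsf b$. The actions are $0$, $1$ and $m=2^{14}H^2$ *decoys*, so $A=m+2$. The pair $(\mathsf g,1)$ leads to $\mathsf g$, and every other pair leads to $\mathsf b$. The initial state is $\mathsf g$ with probability $q=1/(160H^2A)$.

The cost is known, so $\Theta$ is a singleton. A decoy always costs $1$. Actions $0$ and $1$ cost $1/2$ in state $\mathsf b$ at step $H$, and nothing otherwise. The expert always plays $1$.

The critic class is $\mathcal F_1\cup\mathcal F_2$. Each part consists of all $[-H,H]$-valued functions that are constant on the cells of a partition of $\mathcal S\times\mathcal A$.

- The cells of $\mathcal F_1$ are $\{(\mathsf g,1)\}$ and its complement. This part contains every backup $P_hV$.
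- The cells of $\mathcal F_2$ are $\mathcal S\times\{0,1\}$ and the sets $\mathcal S\times\{a\}$ for each decoy $a$.

The solver computes an exact least-squares fit, preferring $\mathcal F_2$ in a tie and assigning $0$ to empty cells. It then rounds each value toward zero to a multiple of $1/(50K^2)$.

**Theorem 5.1.** *Let $H$ be large enough and $\epsilon_0=q/4=\Theta(H^{-4})$.*

1. *With the noise (1), Algorithm 1 achieves $\mathrm{Gap}(\widehat\pi)<\epsilon_0$ with probability at least $0.9$, for some $K,L\le\mathrm{poly}(H)$.*
2. *With standard Gaussian noise, $\mathrm{Gap}(\widehat\pi)\ge\epsilon_0$ with probability at least $0.9$. This holds for every $\rho\ge0$, all $K,L\le2^{H/4}$, and every nonnegative multiplier in place of $6$.*

**Remark 5.2.** The proof of part 2 also covers noise that is redrawn in every iteration, and aggregation by the minimum over $\ell=0,\dots,L$. It further covers noiseless least-squares critics trained on arbitrary subsets of the buffer.

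## 6 Conclusions and Open Questions

Disagreement among least-squares critics is a valid exploration signal for every Bellman-closed class of bounded eluder dimension, provided that the target noise is suitably heavy-tailed. No anti-concentration assumption on the class is needed, and the noise is never resampled.

**Open Questions.** Our ensemble is polynomially large, while practical ones have a handful of members, and the smallest possible size is unknown. Theorem 4.1 concerns the policies $\pi^k$ and does not count the cost of the random actions in line 3. We do not know whether the executed policies can also have $\sqrt K$ regret. Finally, $D$ can be exponentially large for ReLU networks, so the result does not cover arbitrary deep critics.

## References

[1] A. Agarwal, Y. Jin, T. Zhang. VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. COLT 2023.

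[2] A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS 2011.

[3] A. Cassel, O. Levy, Y. Mansour. Batch ensemble for variance dependent regret in stochastic bandits. AAAI 2025.

[4] A. Cassel, A. Rosenberg. Quantile of means: A bonus-free ensemble method for minimax optimal reinforcement learning. arXiv:2606.20107.

[5] R. Chen, S. Sidor, P. Abbeel, J. Schulman. UCB exploration via Q-ensembles. Preprint, 2017.

[6] V. de la Peña. A general class of exponential inequalities for martingales and ratios. Annals of Probability, 1999.

[7] C. Fan. Computationally efficient reinforcement learning under linear Bellman completeness. arXiv:2612.08768.

[8] S. Hanneke. The star number and eluder dimension: Elementary observations about the dimensions of disagreement. COLT 2024.

[9] J. Honda, S. Ito, T. Tsuchiya. Follow-the-perturbed-leader achieves best-of-both-worlds for bandit problems. ALT 2023.

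[10] H. Ishfaq et al. Randomized exploration in reinforcement learning with general value function approximation. ICML 2021.

[11] H. Ishfaq et al. More efficient randomized exploration for reinforcement learning via approximate sampling. RLC 2024.

[12] D. Janz, A. Litvak, C. Szepesvári. Ensemble sampling for linear bandits: Small ensembles suffice. NeurIPS 2024.

[13] C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT 2020.

[14] D. Kong, R. Salakhutdinov, R. Wang, L. Yang. Online sub-sampling for reinforcement learning with general function approximation. Preprint, 2021.

[15] M. Q. Lin, R. Asad, K. Tan, H. Ishfaq, C. Szepesvári, S. Vaswani. Optimistic actor-critic with parametric policies for linear Markov decision processes. arXiv:2603.28595.

[16] X. Lu, B. Van Roy. Ensemble sampling. NeurIPS 2017.

[17] A. Moulin, G. Neu, L. Viano. Optimistically optimistic exploration for provably efficient infinite-horizon reinforcement and imitation learning. COLT 2025.

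[18] I. Osband, C. Blundell, A. Pritzel, B. Van Roy. Deep exploration via bootstrapped DQN. NeurIPS 2016.

[19] D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS 2013.

[20] L. Shani, T. Zahavy, S. Mannor. Online apprenticeship learning. AAAI 2022.

[21] W. Sun, A. Vemula, B. Boots, J. A. Bagnell. Provably efficient imitation learning from observation alone. ICML 2019.

[22] M. Uehara, X. Zhang, W. Sun. Representation learning for online and offline RL in low-rank MDPs. ICLR 2022.

[23] L. Viano, S. Skoulakis, V. Cevher. Imitation learning in discounted linear MDPs without exploration assumptions. ICML 2024.

[24] S. Viel, L. Viano, V. Cevher. IL-SOAR: Imitation learning with soft optimistic actor critic. arXiv:2502.19859.

[25] R. Wang, R. Salakhutdinov, L. Yang. Reinforcement learning with general value function approximation: Provably efficient approach via bounded eluder dimension. NeurIPS 2020.

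[26] T. Xu et al. Provably and practically efficient adversarial imitation learning with general function approximation. NeurIPS 2024.

[27] A. Zanette et al. Frequentist regret bounds for randomized least-squares value iteration. AISTATS 2020.

[28] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.

## A Related Works

**IL theory.** Bonus-based algorithms are known for tabular [20] and linear MDPs [23, 17]. OPT-AIL [26] handles general classes through a non-convex optimism-regularized objective. Letting the policy respond to the current cost is an idea used in [23, 26]. FAIL [21] avoids deep exploration by matching expert states with a rich discriminator class. Our learner sees only the expert's average cost features, so its task contains RL.

**Ensembles and randomized exploration.** Batch ensembles have been analyzed for bandits [3] and tabular MDPs [24, 4]. Storing one perturbation per sample and member is the ensemble sampling scheme of [16], analyzed for linear bandits in [12]. Fresh Gaussian perturbations and Langevin sampling are efficient in linear MDPs [27, 10, 15].

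The closest work is LSVI-PHE [10]. It treats general classes under the same closure assumption, but it redraws Gaussian noise in every episode and assumes anti-concentration of the perturbed fit. The general result of [11] requires sampling from an optimistically tilted posterior. For linear critics, [7] gives a polynomial-time algorithm under a weaker closure assumption than ours, using explicit exploration rewards.

**Proof techniques.** The multiplier $U^{-1/2}$ is familiar from precision sampling [2], and perturbations of tail index two appear in bandit algorithms [9]. Lemma B.2 subsamples critics, much as [25, 14] subsample data. It is a real-valued relative of the results on disagreement regions in [8]. Proving optimism only at the initial state, by moving errors one step back, is in the spirit of [22].

## B Theoretical Analysis

### B.1 High-probability events

When $h$ is fixed, we write $z_i=z_h^i$ and $\xi_{i\ell}=\xi^i_{h,\ell}$, and $\omega_i^2$ for the leverages of this sequence. Both $z_i$ and $\omega_i$ are determined before $\xi_{i\ell}$ is drawn. Define the *energy* of critic $\ell$ without episode $j$ as
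$$Y^{-j}_{h,\ell}=\sum_{i\le K,\ i\ne j}\omega_i^2\xi_{i\ell}^2 .$$
The index $j=0$ removes nothing, and we write $Y_{h,\ell}=Y^{-0}_{h,\ell}$.

Let $\bar Y=3000D\lambda$. Since $L,D\le K$, we have $\bar Y\ge200D(1+\ln(KHL\bar Y))$. For $0<x\le y$, integrating the tail gives $\mathbb E\min\{x\xi^2,y\}=x(1+\ln(y/x))$. Apply this with $x=\max\{\omega_i^2,1/K\}$. For every sequence and every $1\le y\le HL\bar Y$,
$$\sum_{i\le K}\mathbb E_\xi\min\{\omega_i^2\xi^2,y\}\le2D(1+\ln(Ky))\le\bar Y/100.\tag{4}$$

Each of the following five events fails with probability at most $0.01$. Statements involving $h$ and $n$ hold for all $h\le H$ and $n\le K$.

**(E1)** $\sum_{h,\ell}Y_{h,\ell}<HL\bar Y$.

To see this, truncate every summand $\omega_i^2\xi_{i\ell}^2$ at $HL\bar Y$. The truncated sum reaches $HL\bar Y$ whenever the original sum does. Now apply (4) and Markov's inequality.

**(E2)** Let $\mathcal Y=\{2^r\bar Y:0\le r\le\lceil\log_2(HL)\rceil\}$. For all $\ell$, $0\le j\le K$, $g\in\mathcal G$ and $y\in\mathcal Y$ with $y\ge Y^{-j}_{h,\ell}$,
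$$\rho\sum_{i\le n,\ i\ne j}\xi_{i\ell}\,g(z_i)\le\tfrac18(\|g\|_n^2+1)+C_0\rho^2\iota y,$$
where $C_0$ is an absolute constant.

The summands are conditionally symmetric, and Definition 2.2 gives
$$\sum_{i\le n,\ i\ne j}\xi_{i\ell}^2g(z_i)^2\le Y^{-j}_{h,\ell}(\|g\|_n^2+1).$$
Apply Lemma C.1(a) with $\eta=1/(4\rho^2y)$. The logarithm of the number of tuples $(h,\ell,j,g,y)$ is $\mathcal O(\iota)$, because $L\le K$.

**(E3)** For all $g\in\mathcal G$ and every value function $V$ that line 2 can produce at step $h+1$,
$$\sum_{i\le n}\big(V(s^i_{h+1})-P_hV(z_i)\big)g(z_i)\le\tfrac18\|g\|_n^2+H^2\Gamma .$$

Such a $V$ is determined by a cost and $L+1$ critics, so there are at most $|\mathcal C||\mathcal F|^{L+1}$ of them. Apply Lemma C.1(b) with $\eta=H^{-2}$ and $t=\Gamma$.

**(E4)** Let $Q$ be any function that line 2 can produce at step $h$ from a cost $c\in\mathcal C$. Put $u=(Q-Q^\star_{c,h})_+$ and $\bar u(s)=\max_au(s,a)$. Then
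$$\sum_{i\le n}\big(P_{h-1}\bar u(z^i_{h-1})\big)^2\le2AH\Big(\sum_{i\le n}u(z^i_h)^2+H^2\Gamma\Big),$$
with the convention that $P_0\bar u\equiv\langle\nu_0,\bar u\rangle$.

Line 3 takes every action with probability at least $1/(AH)$. By Jensen's inequality, the conditional mean of $u(z_h^i)^2$ given the history through $z_{h-1}^i$ is therefore at least $(P_{h-1}\bar u(z^i_{h-1}))^2/(AH)$. Apply Lemma C.1(c) to $u(z^i_h)^2/H^2$ with $t=\Gamma$, and take a union bound.

**(E5)** Fix $\tilde f^k_h\in\mathcal F$ within $\zeta$ of $P_hV^k_{h+1}$, and put $b^k_h=\min\{H,\ \zeta+|\tilde f^k_h-f^k_{h,0}|+6\sigma^k_h\}$. Then
$$\sum_{k,h}\mathbb E^{\pi^k}[b^k_h(z_h)]\le8\sum_{k,h}b^k_h(z^k_h)+8H^2\ln100 .$$

The functions $b_h^k$ are determined before episode $k$. That episode follows $\pi^k$ throughout with probability at least $(1-1/H)^H\ge1/4$. Apply Lemma C.1(c) to $\sum_hb^k_h(z^k_h)/H^2$.

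Lemma B.3 supplies a sixth event, so all six hold with probability at least $0.94$.

### B.2 Proof of the covering lemma

Fix $k$ and $h$. Write $n=k-1$, $V=V^k_{h+1}$, $f_\ell=f^k_{h,\ell}$ and $\sigma=\sigma_h^k$.

**Lemma B.1.** *There is an absolute constant $C_1\ge1$ such that the following holds on (E2) and (E3). Let $f^\circ$ be plausible, $0\le\ell\le L$, $0\le j\le n$, and let $y\in\mathcal Y$ satisfy $y\ge Y^{-j}_{h,\ell}$. Then $g=f_\ell-f^\circ$ satisfies*
$$\tfrac14\|g\|_n^2-2\rho\,\xi_{j\ell}\,g(z_j)\le C_1\rho^2\iota y,$$
*where the second term is omitted if $j=0$.*

*Proof.* Comparing the losses of $f_\ell$ and $f^\circ$ gives
$$\|g\|_n^2\le\rho^2+2\sum_{i\le n}\Big[\big(V(s^i_{h+1})-P_hV(z_i)\big)+\big(P_hV-f^\circ\big)(z_i)+\rho\xi_{i\ell}\Big]g(z_i).$$
We bound the three contributions in order.

- By (E3), the first is at most $\frac14\|g\|_n^2+2H^2\Gamma\le\frac14\|g\|_n^2+\rho^2$.
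- By plausibility, the second is at most $4\rho\|g\|_n\le\frac14\|g\|_n^2+16\rho^2$.
- By (E2), the third without its $j$-th term is at most $\frac14(\|g\|_n^2+1)+2C_0\rho^2\iota y$.

Rearranging proves the claim. ∎

**Lemma B.2.** *Let $g_1,\dots,g_L\in\mathcal G$ and $v\ge K^{-1/2}/2$. There is a set $S\subseteq\{1,\dots,L\}$ with $|S|\le12D$ such that, for all $z$,*
$$\max_\ell|g_\ell(z)|>v\quad\Longrightarrow\quad\sum_{\ell\in S}g_\ell(z)^2\ge v^2/2 .$$

*Proof.* Start with $S=\emptyset$. While the implication fails at some $z$, add an index $\ell$ with $|g_\ell(z)|>v$. This index is necessarily new. Let $(x_t,\ell_t)_{t\le r}$ be the points and indices used, so that $r\le L\le K$.

By construction, $\sum_t\sum_{t'<t}g_{\ell_{t'}}(x_t)^2\le rv^2/2$. Hence at least $r/2$ indices $t'$ satisfy $\sum_{t>t'}g_{\ell_{t'}}(x_t)^2\le v^2$. In the reversed sequence $x_r,\dots,x_1$, the function $g_{\ell_{t'}}$ shows that each such $x_{t'}$ has leverage at least
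$$\frac{v^2}{K^{-1}+2v^2}\ge\frac16 .$$
Therefore $r/12\le D$. ∎

Let $\mathcal W$ be the set of numbers $2^rK^{-1/2}<2B$ with integer $r\ge0$, so that $|\mathcal W|\lesssim\lambda$. A *region of scale $w\in\mathcal W$* is a set
$$R=\Big\{z:\ f(z)-f'(z)>w,\quad\sum_{t\le12D}(f''_t(z)-f(z))^2<w^2/8\Big\}$$
with $f,f',f_t''\in\mathcal F$. These sets form a deterministic family, with at most $|\mathcal F|^{2+12D}$ members at each scale. Define
$$T_w=\frac{C_1\rho\iota\bar Y}{w}\ge1,\qquad M=\lceil C_2D\iota\rceil,\qquad N_w=\Big\lceil\frac{8MT_w^2}{L}\Big\rceil .$$
The absolute constant $C_2$ is chosen so that $2e^{-M/4}H|\mathcal W||\mathcal F|^{2+12D}\le0.01$. For large $C$ in (2), we have $L\ge8M$.

**Lemma B.3.** *With probability at least $0.99$, the following holds for all $h$, $n$, $w$ and all regions $R$ of scale $w$. If at least $N_w$ of the points $z_1,\dots,z_n$ lie in $R$, then there are $j\le n$ and $\ell\geq1$ with*
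$$z_j\in R,\qquad\xi_{j\ell}\le-T_w,\qquad Y^{-j}_{h,\ell}\le\bar Y .$$

*Proof.* Fix $h$, $w$ and $R$, and write $N=N_w$ and $T=T_w$. We generate the noise at step $h$ in a way that leaves the law of the process unchanged. Draw in advance an $N\times L$ array of independent copies of (1). Use its $r$-th row at the $r$-th visit to $R$, for $r\le N$. Use fresh variables in all other episodes.

*Many critics receive exactly one spike.* Call an entry of the array a *spike* if it is at most $-T$. This has probability $p_0=1/(2T^2)$. We have $Np_0\ge4M/L$ and $(N-1)p_0\le4M/L\le1/2$. So a column contains exactly one spike with probability
$$Np_0(1-p_0)^{N-1}\ge Np_0/2\ge2M/L .$$
The columns are independent. By Chernoff's bound, at least $M$ of them contain exactly one spike, except with probability $e^{-M/4}$.

*One of these critics has small energy.* Condition on the positions of all spikes, and fix $M$ such columns. The entries of the array remain independent. Each non-spike entry has the law of $\xi$ conditioned on $\{\xi>-T\}$, an event of probability at least $1/2$.

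For these $M$ columns, set $X_{i\ell}=0$ if $\xi_{i\ell}$ is the spike of the array. Otherwise set
$$X_{i\ell}=\min\{\omega_i^2\xi_{i\ell}^2,\bar Y\}/\bar Y\in[0,1].$$
Reveal these variables in the order of the episodes. Before $\xi_{i\ell}$ is revealed, we know $\omega_i$ and which entry of the array, if any, will be used. By (4), the conditional means sum to at most $2M/100$. Lemma C.1(d) then gives $\sum_{i,\ell}X_{i\ell}<M$, except with probability $e^{-M/2}$.

In that case some column $\ell$ has $\sum_iX_{i\ell}<1$. None of its terms is truncated, so its energy without the spike is below $\bar Y$. If $R$ is visited $N$ times by episode $n$, that spike is used in an episode $j\le n$ with $z_j\in R$.

A union bound over $h$, $w$ and $R$ finishes the proof. ∎

**Proof of Lemma 4.3.** Let $f^\circ$ be plausible and put $e=f_0-f^\circ$. We must bound $\sum_{i\le n}(e-6\sigma)_+^2(z_i)$. Points with $e\le K^{-1/2}$ contribute at most $1$ in total. Every other point has $e\in(w,2w]$ for some $w\in\mathcal W$.

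Fix $w$. Apply Lemma B.2 to $g_\ell=f_\ell-f_0$ with $v=w/2$, and let $S$ be the resulting set. Define
$$R=\Big\{z:\ e(z)>w,\quad\sum_{\ell\in S}g_\ell(z)^2<w^2/8\Big\}.$$
This is a region of scale $w$, since the sum can be padded with copies of $f_0$.

We claim that fewer than $N_w$ of the points $z_1,\dots,z_n$ lie in $R$. Otherwise, take $j$ and $\ell$ from Lemma B.3. Lemma B.1 with $y=\bar Y$ gives
$$f_\ell(z_j)-f^\circ(z_j)\le\frac{C_1\rho\iota\bar Y}{2T_w}=\frac w2 .$$
Since $e(z_j)>w$, it follows that $f_0(z_j)-f_\ell(z_j)>w/2$. Lemma B.2 then gives $\sum_{\ell'\in S}g_{\ell'}(z_j)^2\ge w^2/8$, which contradicts $z_j\in R$.

A point with $e\in(w,2w]$ contributes only if $\sigma<w/3$. Since $w^2/9<w^2/8$, such a point lies in $R$, and it contributes at most $4w^2$. Therefore
$$\sum_{i\le n}(e-6\sigma)_+^2(z_i)\le1+\sum_{w\in\mathcal W}4w^2\cdot\frac{8MT_w^2}{L}=1+\frac{32C_1^2|\mathcal W|M\iota^2\bar Y^2}{L}\,\rho^2 .$$
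The numerator is $\mathcal O((D\iota\lambda)^3)$, with a constant that does not depend on $C$. Choosing $C$ large enough in (2) proves the lemma. ∎

### B.3 Upper bounding the policy regret

**Proof of Lemma 4.4.** Fix $k$, drop $c^k$ from the notation, and let $\Delta_h=(V^k_h-V^\star_h)_+$. We prove by downward induction on $h\in\{H,\dots,0\}$ that
$$\sum_{i<k}\big(P_h\Delta_{h+1}(z^i_h)\big)^2\le\rho^2.\tag{5}$$
The case $h=H$ holds because $\Delta_{H+1}=0$. The case $h=0$ implies the lemma.

Assume (5) for some $h\ge1$. Let
$$W=V^k_{h+1}-\Delta_{h+1}=\min\{V^k_{h+1},V^\star_{h+1}\}.$$
By Assumption 2.1, some $f^\circ\in\mathcal F$ is within $\zeta$ of $P_hW$. It is plausible, because
$$\|f^\circ-P_hV^k_{h+1}\|_{k-1}\le\sqrt K\zeta+\rho\le2\rho .$$

Let $u=(Q^k_h-Q^\star_h)_+$. Since $P_hV^\star_{h+1}\ge\max\{0,f^\circ-\zeta\}$, we have $u\le(\underline f^k_h-f^\circ)_++\zeta$. Lemma 4.3 gives
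$$\sum_{i<k}u(z^i_h)^2\le2+\frac{\rho^2}{4AH}+2K\zeta^2 .$$
Evaluating $Q_h^k$ at an optimal action shows that $\Delta_h\le\bar u$. By (E4) and (2),
$$\sum_{i<k}\big(P_{h-1}\Delta_h(z^i_{h-1})\big)^2\le\frac{\rho^2}2+2AH\,(2+2K\zeta^2+H^2\Gamma)\le\rho^2 .$$
This is (5) for $h-1$. ∎

**Proof of Lemma 4.5.** The function $P_hV^k_{h+1}$ takes values in $[0,H-h]$. Hence $c^k_h+P_hV^k_{h+1}-Q^k_h\le b^k_h$. By (E5), it suffices to bound $\sum_{k,h}b^k_h(z^k_h)$.

The function $\tilde f^k_h$ is plausible. By (E1), for each $\ell$ some $y\in\mathcal Y$ satisfies $Y_{h,\ell}\le y\le2(\bar Y+Y_{h,\ell})$. Lemma B.1 with $j=0$ then shows that $g=f^k_{h,\ell}-\tilde f^k_h$ obeys
$$\|g\|_{k-1}^2\lesssim\rho^2\iota(\bar Y+Y_{h,\ell}).$$
Write $\omega_{h,k}^2$ for the leverage of $z_h^k$. Since $|g|\le2B\le2\rho$,
$$g(z^k_h)^2\le\omega_{h,k}^2\big(1+\|g\|_{k-1}^2+4\rho^2\big)\lesssim\omega_{h,k}^2\,\rho^2\iota(\bar Y+Y_{h,\ell}).$$
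This includes $\ell=0$, for which $Y_{h,0}=0$. With $Z_h=\sum_{\ell=1}^L(\bar Y+Y_{h,\ell})$, we obtain
$$b^k_h(z^k_h)\lesssim\zeta+\omega_{h,k}\,\rho\sqrt{\iota Z_h}.$$
By Cauchy–Schwarz, $\sum_k\omega_{h,k}\le\sqrt{KD}$. By Cauchy–Schwarz and (E1), $\sum_h\sqrt{Z_h}\le H\sqrt{2L\bar Y}$. Thus
$$\mathrm{(TD)}\lesssim H^2+HK\zeta+H\rho\sqrt{KDL\iota\bar Y}\lesssim H\rho D\sqrt{KL\iota\lambda}.\qquad∎$$

### B.4 The cost regret and the main result

**Proof of Theorem 4.2.** Let $m_k=\Psi(\pi^k)-\widehat\Psi^k$, and split
$$\Psi(\pi^k)-\Psi(\pi_E)=(\widehat\Psi^k-\widehat\Psi_E)+m_k+(\widehat\Psi_E-\Psi(\pi_E)).$$

The set $\Theta$ has diameter at most $2\sqrt p$, and the gradients have norm at most $2H$. By the online gradient bound [28], the first part contributes at most $2p/\alpha+2\alpha H^2K=4H\sqrt{pK}$.

The $m_k$ are martingale differences with $\mathbb E\|m_k\|_2^2\le H^2$. Hence $\sqrt p\,\|\sum_km_k\|_2$ and $|\sum_k\langle\theta^k,m_k\rangle|$ both have second moment at most $pKH^2$. Each is at most $10H\sqrt{pK}$ with probability at least $0.99$.

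The third part is bounded by Cauchy–Schwarz. ∎

**Proof of Theorem 3.1.** The first claim was derived in Section 4. Substituting (2) shows that the stated $K$ makes its first two terms at most $\epsilon/4$ in total.

By McDiarmid's inequality, the average of $N$ independent copies of a vector of norm at most $H$ is within $H(1+\sqrt{2\ln(1/\delta')})/\sqrt N$ of its mean, with probability $1-\delta'$. So with probability $1-\delta/3$, the stated $N_E$ makes the third term at most $\epsilon/8$. Each run then has gap at most $\epsilon/2$ with probability at least $0.9$. One of $\mathcal O(\ln(2/\delta))$ runs succeeds, except with probability $\delta/3$.

To select a run, estimate each $\Psi(\widehat\pi)$ from $\mathcal O(pH^2\epsilon^{-2}\ln(2/\delta))$ new episodes. Substitute this estimate and $\widehat\Psi_E$ into the definition of the gap. Except with probability $\delta/3$, all estimated gaps are accurate to $\epsilon/4$. The run with the smallest estimate then has gap at most $\epsilon$. ∎

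**Proof of Corollary 3.2.** The class $\{\langle\phi,w\rangle:\|w\|_2\le B\}$ contains every backup. Round each coordinate of $w$ toward zero to a multiple of $1/(50K^2\sqrt d)$, and let $\mathcal F$ be the rounded class. Then $\ln|\mathcal F|=\widetilde{\mathcal O}(d)$, and Lemma C.2 gives $D=\widetilde{\mathcal O}(d)$.

By Lemma C.3, each fit can be computed by least squares over a Euclidean ball, followed by rounding. Each run succeeds with probability at least $0.91$, which is enough for the selection argument above. ∎

### B.5 Proof of Theorem 5.1

**Part 1.** The critic class is linear in the $2A$ one-hot features. After rounding, both $D$ and $\ln|\mathcal F|$ are $\widetilde{\mathcal O}(A)$. Since $\Theta$ is a singleton, $\mathrm{Regret}_c=0$. The claim follows from Theorem 4.1 and Lemma C.3.

**Part 2.** Let $\pi^{\mathrm u}$ play uniformly on $\{0,1\}$. Its gap is $\frac q2(1-2^{1-H})\ge\epsilon_0$.

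Generate $K$ independent episodes by running line 3 with $\pi^{\mathrm u}$, and attach Gaussian noise to them. We show that, with probability at least $0.9$, the algorithm computes $\pi^k=\pi^{\mathrm u}$ from these data for every $k$. On that event the true run can be coupled to coincide with this one, which proves the claim.

For a cell containing $t\ge1$ samples, write the sum of one critic's noise over the cell as $\sqrt t\,Z$. Given the episodes, these variables $Z$ are standard Gaussian, and they are independent across the cells of a partition.

Let $n_0=8H^2A$. Consider the following events, where (iii)–(v) are required for all $h$, all $\ell\geq1$ and all buffer sizes $n_0<n\le K$.

- (i) None of the first $n_0$ episodes starts in $\mathsf g$.
- (ii) No episode is in $\mathsf g$ at step $H$.
- (iii) Every decoy has at least $n/(2HA)$ samples.
- (iv) At least $m/4$ decoy cells have $|Z|\ge1$.
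- (v) Each nonempty cell of $\mathcal F_1$ has $|Z|\le\sqrt H$.

Event (i) fails with probability at most $qn_0=1/20$. For the others we use Chernoff's and Hoeffding's inequalities, the Gaussian tail bound, and $\mathbb P(|Z|\ge1)>0.31$. Their total failure probability is at most
$$K2^{1-H}+KHm\,e^{-H}+KHL\,(e^{-m/200}+4e^{-H/2}).$$
For $K,L\le2^{H/4}$, this tends to zero as $H$ grows. Assume from now on that (i)–(v) hold.

**Claim.** *If all noiseless targets equal the same $v\in[0,1/2]$, then every critic lies in $\mathcal F_2$.*

For $\ell=0$, the constant $v\in\mathcal F_2$ fits exactly. For $n\le n_0$, event (i) makes every function in $\mathcal F_1$ constant on the data, so $\mathcal F_2$ fits at least as well.

Now let $n>n_0$ and $\ell\geq1$. Relative to the constant $v$, the best fit on a cell reduces the loss by
$$G=\max_{x\in[-H-v,\,H-v]}\big(2\rho x\sqrt t\,Z-tx^2\big)\ge0 .$$
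We always have $G\le\min\{\rho^2Z^2,\ 4H\rho\sqrt t\,|Z|\}$. If $|Z|\ge1$, choose $x$ with the sign of $Z$ and $|x|=\min\{\rho/\sqrt t,H/2\}$. This gives $G\ge\min\{\rho^2,H\rho\sqrt t/2\}$.

By (v), the total reduction in $\mathcal F_1$ is at most
$$\min\{2H\rho^2,\ 8H^{3/2}\rho\sqrt n\}.$$
By (iii), (iv) and $A\le2m$, the total reduction in $\mathcal F_2$ is at least
$$\min\{m\rho^2/4,\ \rho\sqrt{nmH}/16\}.$$
Since $m=2^{14}H^2$, the second quantity is at least the first. This proves the claim.

Finally, fix $k$ and argue backward in $h$. We have $Q^k_H=c_H$, whose minimizers are $0$ and $1$. By (ii), all noiseless targets at step $H-1$ equal $1/2$.

Suppose that all noiseless targets at a step $h<H$ equal some $v\in[0,1/2]$. By the claim, every critic is constant on $\mathcal S\times\{0,1\}$, and $f^k_{h,0}\le1/2$ there. So $Q^k_h$ is a constant in $[0,1/2]$ on $\mathcal S\times\{0,1\}$, while $Q_h^k\ge1$ on decoys. Hence $\pi^k_h=\pi^{\mathrm u}_h$, and $V^k_h$ is a constant in $[0,1/2]$. This continues the induction. ∎

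## C Technical Lemmas

**Lemma C.1.** *Let $(X_i)$ be adapted to a filtration, let $\mathbb E_i$ denote expectation given the past, and fix $\eta,t>0$. Each of the following holds with probability at least $1-e^{-t}$, simultaneously for all partial sums.*

*(a) If each $X_i$ is conditionally symmetric, then $\sum X_i\le\frac\eta2\sum X_i^2+t/\eta$.*

*(b) If $\mathbb E_iX_i=0$ and $X_i$ lies in a predictable interval of length $r_i$, then $\sum X_i\le\frac\eta8\sum r_i^2+t/\eta$.*

*(c) If $X_i\in[0,1]$, then $\sum\mathbb E_iX_i\le2\sum X_i+2t$.*

*(d) If $X_i\in[0,1]$, then $\sum X_i\le2\sum\mathbb E_iX_i+t$.*

*Proof.* In the four cases, respectively, the variables
$$e^{\eta X_i-\eta^2X_i^2/2},\qquad e^{\eta X_i-\eta^2r_i^2/8},\qquad e^{\mathbb E_iX_i/2-X_i},\qquad e^{X_i-2\mathbb E_iX_i}$$
have conditional mean at most $1$. For (a) this follows from $\cosh x\le e^{x^2/2}$, as in [6]. For (b) it is Hoeffding's lemma. For (c) and (d), use $e^{-x}\le1-x/2$ and $e^x\le1+2x$ on $[0,1]$. The running products are nonnegative supermartingales, and Ville's inequality applies. ∎

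**Lemma C.2.** *(a) Suppose $\mathcal F\subseteq\{\langle\phi,w\rangle:\|w\|_2\le r\}$, where $\phi\in\mathbb R^d$ and $\|\phi\|_2\le1$. Then $\sum_i\omega_i^2\le d\ln(1+4r^2K^2)$.*

*(b) If $\mathcal F$ has eluder dimension $d_E\geq1$ at scale $1/K$, then $\sum_i\omega_i^2\lesssim d_E\lambda^2$.*

*Proof.* (a) Let $\Lambda_i=(4r^2K)^{-1}I+\sum_{j\le i}\phi(z_j)\phi(z_j)^\top$. Then
$$\omega_i^2\le\phi(z_i)^\top\Lambda_i^{-1}\phi(z_i)\le\ln\frac{\det\Lambda_i}{\det\Lambda_{i-1}},$$
and the sum telescopes.

(b) We use the counting argument of [19, Proposition 3]. For any $w\ge1/K$ and $r>0$, at most $(r^2/w^2+1)d_E$ indices $i$ admit a $g\in\mathcal G$ with $|g(z_i)|>w$ and $\|g\|_{i-1}\le r$.

Suppose $\omega_i^2>t$, where $t\in[1/K,1]$. The maximizing $g$ has $|g(z_i)|\in(w,2w]$ for one of $\mathcal O(\lambda)$ dyadic multiples $w$ of $1/K$, and $\|g\|_{i-1}^2\le4w^2/t$. So there are $\mathcal O(d_E\lambda/t)$ such indices. Integrate over $t$, noting that the range $t<1/K$ contributes at most $1$. ∎

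**Lemma C.3.** *Let $\overline{\mathcal F}$ be any class bounded by $B$ that satisfies Assumption 2.1 with zero error. Suppose that it can be rounded to a finite class $\mathcal F\subseteq\overline{\mathcal F}$ with uniform error at most $\eta=1/(50K^2)$. Then $\mathcal F$ satisfies Assumption 2.1 with $\zeta=\eta$. Moreover, the fits in line 2 may be computed by minimizing over $\overline{\mathcal F}$ to accuracy $\rho^2/2$ and then rounding. This adds at most $0.01$ to the failure probability.*

*Proof.* The first statement is immediate.

With probability at least $0.99$, all $KHL$ noise variables have magnitude at most $10\sqrt{KHL}\le10K\sqrt H$. Every residual is then at most $2B+10\rho K\sqrt H\le12\rho^2K$ in magnitude. Rounding increases the loss by at most
$$K(24\rho^2K\eta+\eta^2)\le\rho^2/2,$$
so the rounded fit meets the requirement of line 2.

Thus, with probability at least $0.99$, the run coincides with a valid run of Algorithm 1, namely the one that switches to exact minimization over $\mathcal F$ as soon as a larger noise value appears. ∎
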